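\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RD}{\mathrm{RD}}
\newcommand{\RDN}{\mathrm{RD}_{\mathrm{net}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Cornfield conditions for a network of additive risk differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cornfield conditions say how strong an unmeasured confounder must be to produce the association between one exposure and one outcome. Studies with several exposures and outcomes, or with spillover in a network, report many associations, and a common cause has to reproduce their joint distribution. We solve this joint problem exactly for observed distributions in which the binary exposures are independent, and the binary outcomes are independent given the exposures, with additive nonnegative risk differences. The confounder may be of any form, and must make all the variables conditionally independent. First, for any network and any size of association, a confounder with prescribed ranges of risk exists if and only if two explicit polynomials have no positive zero. Second, the classical square root bound extends, with the largest zero of the weighted matching polynomial in place of the risk difference. This zero lies between one and four times the largest row or column total of the risk differences, so many weak associations can require a far stronger confounder than any one of them. Third, the threshold is determined to within a factor $1+1/L$ by neighbourhoods of radius $L$. Hence, in large homogeneous networks of bounded degree, a test that is valid in finite samples attains the threshold from a single realization.
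\end{abstract}

\section{Many Associations, One Common Cause and the Cornfield Question}

\citet{Fisher1957} suggested that smoking and lung cancer might both be products of a person's constitution. \citet{Cornfield1959} replied by calculating how strong such a common cause would have to be. Their calculation and its descendants, including the E-value \citep{VanderWeeleDing2017}, treat one association at a time. A weak association then has little defence, because a modest confounder can produce it.

A common cause theory, however, is a claim about everything that was observed. A cohort study may record many exposures and many diseases. In a network study, each person's outcome may be associated with the exposures of several contacts, and the rival to spillover is latent homophily \citep{Shalizi2011}. One confounder cannot be reused freely for all these associations, since it would also make the exposures dependent on each other, and likewise the outcomes. The Cornfield question becomes: how strong must a common cause be to reproduce the whole joint distribution?

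Several lines of work bear on this question. \citet{VanderWeele2011}, \citet{VanderWeele2014} and \citet{Clark2026} give sensitivity analyses for contagion and interference. \citet{Fogarty2016} and \citet{Frazier2026} treat one exposure and several outcomes in matched studies. \citet{Wang2019} proposed using the dependence among exposures to learn about a shared confounder, \citet{DAmour2019} showed that this does not identify causal effects in general, and \citet{Zheng2021} obtained bounds under factor models. Closest in spirit are \citet{VerSteeg2013}, who use linear programming to find inequalities that latent homophily imposes on the histories of two people. To our knowledge, the exact strength of confounding needed to explain a network of associations has not been determined.

We determine it for every network of additive nonnegative risk differences with independent exposures. The answer extends the square root bound of \citet{Ding2014}. It is governed by the matching polynomial of \citet{Heilmann1972}, and the proofs adapt positivity arguments developed for the Lov\'asz local lemma \citep{Shearer1985,Scott2005}.

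\section{Notation and Definitions}

We observe binary exposures $E=(E_1,\ldots,E_m)$ and binary outcomes $D=(D_1,\ldots,D_n)$. They may belong to one person or to different people. In the second case everything is conditional on the observed ties. The unmeasured confounder $U$ takes values in an arbitrary space, and may have influenced the ties. The theory under examination is the following.

\begin{assumption}\label{as:null}
Given $U$, the variables $E_1,\ldots,E_m,D_1,\ldots,D_n$ are mutually independent.
\end{assumption}

Assumption \ref{as:null} holds if none of the observed variables affects another and $U$ contains every cause shared by two or more of them. When it holds, we say that $U$ \emph{explains} the observed distribution. It does so \emph{within the limits} $(a,b)$ if, almost surely and for all $i$ and $j$,
\begin{equation}\label{eq:limits}
a_{0j}\le \pr(E_j=1\mid U)\le a_{1j},\qquad b_{0i}\le \pr(D_i=1\mid U)\le b_{1i},
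\end{equation}
where $0<a_{0j}<a_{1j}<1$ and $0\le b_{0i}<b_{1i}\le 1$. Such limits can express a restriction on any scale.

To summarize the limits by two numbers, we bound an odds ratio for the exposures, as in \citet{Lee2011}, and a risk difference for the outcomes, as in \citet{Ding2014}:
\begin{equation}\label{eq:strength}
\max_j\frac{a_{1j}(1-a_{0j})}{a_{0j}(1-a_{1j})}\le U_E,\qquad \max_i\,(b_{1i}-b_{0i})\le B .
\end{equation}
Two transformations of $U_E>1$ will be used throughout:
\[
\alpha=\tfrac14\log U_E,\qquad A=\tanh\alpha=\frac{U_E^{1/2}-1}{U_E^{1/2}+1}.
\]
The number $A\in(0,1)$ is the coefficient of colligation of \citet{Yule1912}. It is the largest risk difference possible in a two by two table with odds ratio $U_E$. If (\ref{eq:limits}) and (\ref{eq:strength}) hold for some limits, we say that $U$ has \emph{strength at most} $(A,B)$.

Our exact results concern observed distributions of the following form.

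\begin{assumption}\label{as:add}
The exposures are independent, with prevalences $p_j\in(0,1)$. Given $E$, the outcomes are independent, and
\[
\pr(D_i=1\mid E)=r_i+\sum_{j=1}^m w_{ij}E_j ,
\]
where the $w_{ij}$ are nonnegative and not all zero.
\end{assumption}

Assumption \ref{as:add} describes the data and does not mention $U$. It is what one would see if independently assigned exposures had additive effects. The coefficient $w_{ij}$ equals the crude risk difference $\pr(D_i=1\mid E_j=1)-\pr(D_i=1\mid E_j=0)$. The \emph{network} is the bipartite graph that joins outcome $i$ to exposure $j$ when $w_{ij}>0$. Define
\[
w_{i+}=\sum_j w_{ij},\qquad S_D=\max_i w_{i+},\qquad S_E=\max_j\sum_i w_{ij},\qquad q_i=r_i+w_{i+}/2 .
\]
Thus $S_D$ and $S_E$ are the largest row and column totals, and $q_i$ is the midpoint of the observed risks of outcome $i$.

\section{Cornfield Conditions for a Single Association}

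Let $m=n=1$ and write $\RD_{ED}=w_{11}$. For a binary confounder, \citet{Cornfield1959} obtained the identity $\RD_{ED}=\RD_{EU}\RD_{UD}$, whose practical value was stressed by \citet{Poole2010}. \citet{Ding2014} deduced that the larger factor is at least $\RD_{ED}^{1/2}$, and gave versions for categorical confounders and for a zero average effect. On the ratio scale, \citet{Lee2011} and \citet{Ding2016} gave joint thresholds that do not depend on the number of categories.

In our parameters, the conditions for one association read
\begin{equation}\label{eq:single}
AB\ge \RD_{ED},\qquad \max(A,B)\ge \RD_{ED}^{1/2}.
\end{equation}
They hold for any $U$, as a special case of Theorem \ref{thm:one} below. Applied to each pair in a network, they use only $\max_{ij}w_{ij}$. Little is gained by merging $d$ equally strong exposures into a contrast of all against none. That multiplies the risk difference by $d$, but also multiplies the bound on the log odds ratio by $d$.

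\section{Exact Cornfield Conditions for a Joint Distribution}

We start from a criterion that needs no model for the data.

\begin{proposition}\label{prop:all}
A distribution of $(E,D)$ can be explained within the limits $(a,b)$ if and only if, for every set $I$ of outcomes and every set $J$ of exposures,
\begin{equation}\label{eq:all}
\Ex\Big\{\prod_{j\in J}(E_j-a_{0j})\prod_{j\notin J}(a_{1j}-E_j)\prod_{i\in I}(b_{1i}-D_i)\prod_{i\notin I}(D_i-b_{0i})\Big\}\ge0 .
\end{equation}
The confounder can then be taken to have one binary component for each observed variable.
\end{proposition}

Proposition \ref{prop:all} is the inversion formula for randomized response \citep{Warner1965}, applied to every coordinate, and we do not regard it as new. Products of this kind also underlie the tests of \citet{VerSteeg2013}. The difficulty is that (\ref{eq:all}) consists of $2^{m+n}$ alternating sums, and does not show how strong the confounder has to be. Our first theorem reduces them to two polynomials in one variable,
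\begin{align*}
P(z)&=\Ex\Big\{\prod_j(E_j-a_{0j})\prod_i(z+b_{1i}-D_i)\Big\},\\
Q(z)&=\Ex\Big\{\prod_j(a_{1j}-E_j)\prod_i(z+D_i-b_{0i})\Big\}.
\end{align*}

\begin{theorem}\label{thm:two}
Under Assumption \ref{as:add}, let $a_{0j}<p_j<a_{1j}$ for all $j$. The observed distribution can be explained within the limits $(a,b)$ if and only if neither $P$ nor $Q$ has a zero in $(0,\infty)$.
\end{theorem}

A critic who is allowed strength $(A,B)$ may still choose where to place each of the $m+n$ intervals. This optimization also has an exact solution. Define
\begin{equation}\label{eq:F}
F(A,B)=2^{-m}\sum_{\xi\in\{-1,1\}^m}\ \prod_{j=1}^m(A+\xi_j)\prod_{i=1}^n\Big(B-\sum_{j=1}^m w_{ij}\xi_j\Big),
\end{equation}
and let $B^*(A)$ be the largest real zero of $F(A,\cdot)$. Appendix B shows that it exists.

\begin{theorem}\label{thm:one}
Under Assumption \ref{as:add}, if a confounder of strength at most $(A,B)$ explains the observed distribution, then
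\begin{equation}\label{eq:exact}
B\ge B^*(A).
\end{equation}
Conversely, if (\ref{eq:exact}) holds and $B/2\le q_i\le 1-B/2$ for all $i$, such a confounder exists.
\end{theorem}

For one exposure and one outcome, $F(A,B)=AB-\RD_{ED}$, and (\ref{eq:exact}) is (\ref{eq:single}). In general the threshold depends only on the risk differences, and not on the prevalences or the baseline risks. The proviso on $q_i$ ensures that the intervals $q_i\pm B/2$ lie in $[0,1]$. If it fails, as it may for rare outcomes, then (\ref{eq:exact}) remains necessary, and Theorem \ref{thm:two} gives the exact answer for each choice of limits.

\section{Generalized Square Root Bounds}

A \emph{matching} $M$ is a set of pairs $(i,j)$ in which no outcome and no exposure appears twice. We define the \emph{network risk difference} $\RDN$ as the largest zero of
\begin{equation}\label{eq:matching}
N(\lambda)=\sum_{M}(-\lambda)^{-|M|}\prod_{(i,j)\in M}w_{ij},
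\end{equation}
where the sum includes the empty matching. Up to a change of variable and a power of $\lambda$, this is the matching polynomial of \citet{Heilmann1972}. For a single pair, $\RDN=\RD_{ED}$.

\begin{theorem}\label{thm:match}
For every nonzero matrix of nonnegative risk differences and every $A\in(0,1)$,
\begin{gather}
\RDN/\alpha\ \le\ B^*(A)\ \le\ \RDN/A+S_D ,\label{eq:sandwich}\\
\max(S_D,S_E)\ \le\ \RDN\ \le\ \big(S_D^{1/2}+S_E^{1/2}\big)^2 .\label{eq:sums}
\end{gather}
\end{theorem}

Inequality (\ref{eq:sums}) is a weighted bipartite form of the Heilmann--Lieb bound. The link (\ref{eq:sandwich}) with confounding is the new part. Under Assumptions \ref{as:null} and \ref{as:add}, it gives the Cornfield conditions
\begin{equation}\label{eq:network}
B\log U_E\ge 4\,\RDN,\qquad \max\big(\tfrac14\log U_E,\,B\big)\ge \RDN^{1/2}.
\end{equation}
The ratio of the two bounds in (\ref{eq:sandwich}) is at most $(1+A)\alpha/A$. This tends to one as $A\to0$, whatever the size and shape of the network. By (\ref{eq:sums}), the quantity that a confounder must overcome is a total of risk differences, which can be arbitrarily many times the largest single one.

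The same conclusion holds, up to a constant, when some exposures are protective.

\begin{corollary}\label{cor:signs}
Let Assumption \ref{as:add} hold except that the $w_{ij}$ may have either sign, and let $S$ be the largest row or column total of the $|w_{ij}|$. An explanation of strength at most $(A,B)$ requires $B\ge S/\alpha$. One exists if $B\ge(4/A+1)S$ and $B/2\le q_i\le1-B/2$ for all $i$.
\end{corollary}

For regular networks without short cycles, the threshold is explicit at every size of association. For integers $c,d\ge2$ and $w>0$, put
\begin{equation}\label{eq:regular}
B_{c,d}(A)=w\min_{0<\beta<\alpha/(c-1)}\big[\coth\beta+(d-1)\coth\{\alpha-(c-1)\beta\}\big].
\end{equation}

\begin{theorem}\label{thm:regular}
Suppose that every nonzero $w_{ij}$ equals $w$, each exposure is joined to at most $c$ outcomes, and each outcome to at most $d$ exposures. Then $B^*(A)\le B_{c,d}(A)$. Moreover, $B^*(A)\to B_{c,d}(A)$ along any sequence of such networks in which the degrees are exactly $c$ and $d$ and the length of the shortest cycle tends to infinity.
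\end{theorem}

As $A\to0$, we have $AB_{c,d}(A)\to w\{(c-1)^{1/2}+(d-1)^{1/2}\}^2$. For $c=d$ and weak associations, the square root bound in (\ref{eq:single}) is therefore multiplied by $2(d-1)^{1/2}$.

For weak associations in a fixed network, additivity is not needed. The next result covers logistic, probit and log-linear models.

\begin{corollary}\label{cor:smooth}
Fix $m$, $n$ and the $p_j\in(0,1)$. Let the exposures be independent, and let the outcomes be independent given $E$, with $\pr(D_i=1\mid E)=H_i(\epsilon E)$. Suppose that each $H_i$ is infinitely differentiable near $0$, that $0<H_i(0)<1$, and that the derivatives $w_{ij}=\partial_jH_i(0)$ are nonnegative and not all zero. As $\epsilon\downarrow0$, the infimum of $\max(A,B)$ over all explanations is $(\epsilon\,\RDN)^{1/2}\{1+o(1)\}$.
\end{corollary}

\section{Local Cornfield Conditions and Inference from One Network}

The polynomial (\ref{eq:F}) involves all the variables at once, whereas a network is usually observed only once. It is therefore not obvious that data can reveal a violation of (\ref{eq:exact}). They can, because the threshold is nearly local.

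Call two outcomes adjacent if they are joined to a common exposure. The \emph{$L$-neighbourhood} of outcome $i$ consists of the set $I_L(i)$ of outcomes within $L$ such steps of $i$, together with all exposures joined to them. Let $B^*_L(A)$ be the largest of the thresholds $B^*(A)$ computed for the $L$-neighbourhoods separately.

\begin{theorem}\label{thm:local}
For every nonzero matrix of nonnegative risk differences, every $A\in(0,1)$ and every integer $L\ge1$,
\[
B^*_L(A)\le B^*(A)\le(1+1/L)\,B^*_L(A).
\]
\end{theorem}

With one realization, some homogeneity of the limits is indispensable, since otherwise each risk could be placed next to the value observed. Let $\mathcal H(A,B)$ be the hypothesis that Assumption \ref{as:null}, (\ref{eq:limits}) and (\ref{eq:strength}) hold with unknown limits $a_0,a_1,b_0,b_1$ that do not depend on $i$ or $j$. This hypothesis allows any dependence among the latent traits of different people.

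Call a sequence of distributions satisfying Assumption \ref{as:add} \emph{homogeneous} if it has three properties. The $p_j$ all equal a fixed $p$, and the $q_i$ all equal a fixed $q$. The degrees are bounded, and the $w_{ij}$ lie in a fixed finite set. Finally, for each $L$, the number of occurrences of the rarest type of weighted $L$-neighbourhood present in the network tends to infinity. Examples include growing periodic lattices, the regular sequences of Theorem \ref{thm:regular}, and growing numbers of independent copies of one network.

\begin{theorem}\label{thm:test}
Observe one realization from each member of a homogeneous sequence, and fix a level $\delta\in(0,1)$. If $B<\liminf B^*(A)$, there are tests of $\mathcal H(A,B)$ that have level $\delta$ in every finite network and power tending to one. If $B\ge B^*(A)$ and $B/2\le q\le1-B/2$, every test of level $\delta$ has power at most $\delta$.
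\end{theorem}

In the language of \citet{Rosenbaum2004}, and subject to the proviso on $q$, the limit of $B^*(A)$, when it exists, is the largest design sensitivity that any test can have.

\section{Illustrations}

The following examples are calculations under Assumption \ref{as:add}, with $p_j=q_i=1/2$. Each reported threshold is the least possible value of $\max(A,B)$.

\begin{example}
With one outcome, $F(A,B)=A^{m-1}(AB-\sum_jw_{1j})$, so the risk differences simply add. Take $25$ exposures, each with a risk difference of $1\%$. Condition (\ref{eq:single}) gives the threshold $0.1$, at which $U_E=1.5$. A single binary confounder of this strength does reproduce all $25$ risk differences. However, it also creates a risk difference of $1\%$ between every two exposures. To reproduce the joint distribution, the threshold is $0.5$, at which $U_E=9$.
\end{example}

\begin{example}
Arrange people in a ring, and let each outcome have a risk difference $w$ with the person's own exposure and with that of the next person. Here $c=d=2$, and (\ref{eq:regular}) becomes
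\[
A\,B_{2,2}(A)=2w\{1+(1-A^2)^{1/2}\}.
\]
For $w<1/2$, the threshold in a long ring therefore approaches $2\{w(1-w)\}^{1/2}$, compared with $w^{1/2}$ for one pair. With $w=0.1$, one pair gives $0.32$, one outcome with both its exposures gives $0.45$, two adjacent outcomes give $0.53$, and the long ring gives $0.60$. The corresponding odds ratio $U_E$ rises from $3.7$ to $16$. Most of the gain in the threshold comes from blocks of five variables.
\end{example}

\begin{example}
Let $c=d=10$ and $w=1\%$, in a network with no short cycles. Each association alone has threshold $0.1$. For the network, (\ref{eq:regular}) gives the limiting threshold $0.57$, at which $U_E$ is about $13$.
\end{example}

\section{Discussion}

\citet{Poole2010} argued that the risk difference had been wrongly neglected as evidence against confounding. Our results give a further reason to use it. Under Assumption \ref{as:add}, risk differences accumulate across exposures and across outcomes, and Theorem \ref{thm:one} says exactly how.

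\citet{Ding2014} also asked when a binary confounder is the least favourable one. In the joint problem, a single binary confounder can be associated with at most one of several independent exposures. One binary component for each observed variable is always enough, and our thresholds hold for any number of categories.

The results have three limitations. First, they concern Assumption \ref{as:null}, and not the weaker hypothesis of zero average effect. Their violation points to an effect of exposure on outcome only if effects among the exposures, and among the outcomes, can be excluded. Second, the gain comes from the independence in Assumption \ref{as:add}. With dependent exposures, Proposition \ref{prop:all} still applies, but Example 1 shows that the gain can vanish. Third, Theorem \ref{thm:test} is about large networks. When degrees are high, the full threshold depends on rare configurations of exposures, and a study of realistic size will reach only the thresholds of smaller blocks. We have not determined the best threshold attainable at a given sample size.

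\newpage
\begin{center}
\bfseries\Large Supplementary Materials
\end{center}

\section*{Appendix A}

This appendix proves Proposition \ref{prop:all} and two lemmas on which the theorems rest.

\begin{proof}[Proof of Proposition \ref{prop:all}]
Under Assumption \ref{as:null}, conditioning on $U$ replaces each variable in (\ref{eq:all}) by its conditional mean. Every factor is then nonnegative by (\ref{eq:limits}).

Conversely, list the variables as $X_1,\ldots,X_{m+n}$, with limits $l_{0k}<l_{1k}$. Put $\pi_{1k}(X_k)=(X_k-l_{0k})/(l_{1k}-l_{0k})$ and $\pi_{0k}=1-\pi_{1k}$. For $u\in\{0,1\}^{m+n}$, let $\nu(u)=\Ex\prod_k\pi_{u_kk}(X_k)$. These numbers sum to one, and are nonnegative by (\ref{eq:all}). Every affine function $f$ satisfies $f(X_k)=f(l_{0k})\pi_{0k}(X_k)+f(l_{1k})\pi_{1k}(X_k)$. Fix $x\in\{0,1\}^{m+n}$, take $f(t)=t$ if $x_k=1$ and $f(t)=1-t$ if $x_k=0$, multiply over $k$, and take expectations. This gives
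\[
\pr(X=x)=\sum_u\nu(u)\prod_k l_{u_kk}^{\,x_k}(1-l_{u_kk})^{1-x_k},
\]
so a confounder with distribution $\nu$ explains the data.
\end{proof}

We now fix a nonnegative matrix $(w_{ij})$ with columns $w_j$. Let $\psi(t)=1/(e^t-1)=\{\coth(t/2)-1\}/2$ for $t>0$, and $\psi(t)=+\infty$ for $t\le0$. This function is convex and nonincreasing. Given $s\in(0,\infty)^m$, put $\kappa_j=\psi(s_j)$, so that $\kappa_j/(1+\kappa_j)=e^{-s_j}$. Define a signed average of functions of $Y\in\{0,1\}^m$ by
\[
\Lin f=\sum_Y f(Y)\prod_j(1+\kappa_j)^{1-Y_j}(-\kappa_j)^{Y_j}.
\]
For a set $I$ of outcomes, a set $J$ of exposures and $x\in\mathbb R^n$, let
\[
Z(I,J,x)=\Lin\prod_{i\in I}\Big(x_i+\sum_{j\in J}w_{ij}Y_j\Big).
\]
Then $Z(\emptyset,J,x)=1$. We write $Z(x)$ when $I$ and $J$ are the full sets. Direct expansion gives, for $i\in I$ and $j\in J$,
\begin{align}
Z(I,J,x+h)&=\sum_{K\subseteq I}Z(I\setminus K,J,x)\prod_{k\in K}h_k,\label{eq:Z1}\\
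Z(I,J,x)&=(1+\kappa_j)Z(I,J\setminus j,x)-\kappa_jZ(I,J\setminus j,x+w_j),\label{eq:Z2}\\
Z(I,J,x)&=x_iZ(I\setminus i,J,x)-\sum_{j\in J}w_{ij}\kappa_jZ(I\setminus i,J\setminus j,x+w_j).\label{eq:Z3}
\end{align}
Call $(x,s)$ \emph{admissible} if $Z(I,J,x)>0$ for all $I$ and $J$. By (\ref{eq:Z1}), each $Z(I,J,x+h)$ is then positive and nondecreasing in $h\ge0$.

We use a recursion for ratios, in the manner of \citet{Godsil1981} and \citet{Weitz2006}. A \emph{state} is $\sigma=(i,I,J,h)$ with $i\in I$ and $h\in[0,\infty)^n$. Its children are
\[
\sigma_{jk}=(k,\ I\setminus i,\ J\setminus j,\ h+w_j^{<k})\qquad(j\in J,\ k\in I\setminus i),
\]
where $w_j^{<k}$ is $w_j$ with coordinates $k,\ldots,n$ set to zero. For a positive function $\eta$ on states, define
\[
T\eta(\sigma)=x_i+h_i-\sum_{j\in J:\,w_{ij}>0}w_{ij}\,\psi\Big[s_j-\sum_{k\in I\setminus i}\log\Big\{1+\frac{w_{kj}}{\eta(\sigma_{jk})}\Big\}\Big],
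\]
which may be $-\infty$. For $w\ge0$, the function $\log(1+w/\eta)$ is convex and nonincreasing in $\eta>0$. Hence $T\eta(\sigma)$ is nondecreasing and jointly concave in $(\eta,x,s)$.

Suppose that $Z(I',J',x+h')>0$ for all $I'\subseteq I\setminus i$, all $J'$ and all $h'\ge0$. Put
\[
y(\sigma)=\frac{Z(I,J,x+h)}{Z(I\setminus i,J,x+h)},\qquad
R_j=\frac{Z(I\setminus i,J\setminus j,x+h+w_j)}{Z(I\setminus i,J\setminus j,x+h)} .
\]
Applying (\ref{eq:Z2}) to $I\setminus i$ shows that $\log R_j<s_j$. Together with (\ref{eq:Z3}), it gives
\begin{equation}\label{eq:y}
y(\sigma)=x_i+h_i-\sum_{j\in J}w_{ij}\,\psi(s_j-\log R_j).
\end{equation}
Adding the coordinates of $w_j$ one at a time and using (\ref{eq:Z1}), we obtain
\begin{equation}\label{eq:R}
R_j=\prod_{k\in I\setminus i}\{1+w_{kj}/y(\sigma_{jk})\}.
\end{equation}
Thus $y(\sigma)=Ty(\sigma)$.

The first lemma is an analogue of the characterizations of Shearer's region in \citet{Scott2005}.

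\begin{lemma}\label{lem:adm}
The polynomial $z\mapsto Z(x+z\one)$ has a real zero, and the following are equivalent:
(i) $Z(x+z\one)>0$ for all $z\ge0$;
(ii) $(x,s)$ is admissible;
(iii) some positive function $\eta$ satisfies $\eta\le T\eta$.
The set of admissible pairs is convex, and is closed under increasing any coordinate.
\end{lemma}

\begin{proof}
If (ii) holds, then (i) follows from (\ref{eq:Z1}), and (iii) holds with $\eta=y$.

Assume (iii). We show by induction on $|I|$ that $Z(I,J,x+h)>0$ and $y(\sigma)\ge\eta(\sigma)$ for all states. The induction hypothesis justifies (\ref{eq:y}) and (\ref{eq:R}), and gives $y\ge\eta$ at the children of $\sigma$. Hence $y(\sigma)=Ty(\sigma)\ge T\eta(\sigma)\ge\eta(\sigma)>0$, which proves both claims, and so (ii).

Each polynomial $z\mapsto Z(I,J,x+z\one)$ is monic of degree $|I|$. Let $z_0$ be the largest real zero of any of them, attained at $(I_0,J_0)$. It exists because some of them are linear. For $z>z_0$, the pair $(x+z\one,s)$ is admissible. At such a point, (\ref{eq:Z2}) and monotonicity in $h$ give $Z(I,J,\cdot)\le Z(I,J\setminus j,\cdot)$, and (\ref{eq:Z3}) gives $Z(I,J,\cdot)\le(x_i+z)Z(I\setminus i,J,\cdot)$. Therefore
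\[
0<Z(x+z\one)\le Z(I_0,J_0,x+z\one)\prod_{i\notin I_0}(x_i+z).
\]
Letting $z\downarrow z_0$ yields $Z(x+z_0\one)=0$. So a real zero exists, and (i) forces $z_0<0$, which gives (ii).

The last assertion follows from (iii), because $T$ is concave and nondecreasing in $(\eta,x,s)$.
\end{proof}

Call $(x,s)$ \emph{feasible} if $(x+z\one,s)$ is admissible for every $z>0$. By Lemma \ref{lem:adm}, this means that $Z(x+z\one)$ has no zero with $z>0$. The feasible set is also convex and closed under increasing any coordinate.

The second lemma will dispose of all the mixed products in (\ref{eq:all}).

\begin{lemma}\label{lem:mixed}
Let $(x,s)$ be feasible for $(w_{ij})$. If $0\le u_{ij}\le w_{ij}$ and $v_{ij}\ge0$, then
\[
\Lin\prod_i\Big[x_i+\sum_j\{u_{ij}Y_j+v_{ij}(1-Y_j)\}\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $(x,s)$ is admissible. Define $\tilde Z$ and $\tilde y$ as we defined $Z$ and $y$, with $u_{ij}Y_j+v_{ij}(1-Y_j)$ in place of $w_{ij}Y_j$. Identity (\ref{eq:Z1}) holds for $\tilde Z$. We prove by induction on $|I|$ that $\tilde Z(I,J,x+h)>0$ and $\tilde y(\sigma)\ge y(\sigma)$ for all states.

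By the induction hypothesis, the calculation leading to (\ref{eq:y}) gives
\[
\tilde y(\sigma)=x_i+h_i-\sum_{j\in J}u_{ij}\psi_j+\sum_{j\in J}v_{ij}(1+\psi_j),
\]
where $\psi_j=\psi(s_j-\log\tilde R_j)$ is positive and finite, and
\[
\tilde R_j=\frac{\tilde Z(I\setminus i,J\setminus j,x+h+u_j)}{\tilde Z(I\setminus i,J\setminus j,x+h+v_j)}.
\]
Here $u_j$ and $v_j$ denote columns. By (\ref{eq:Z1}) and the induction hypothesis, $\tilde Z(I\setminus i,J\setminus j,x+h')$ is nondecreasing in $h'\ge0$. So $\tilde R_j$ does not decrease if $u_j$ is replaced by $w_j$ and $v_j$ by zero. Telescoping as in (\ref{eq:R}),
\[
\tilde R_j\le\prod_{k\in I\setminus i}\{1+w_{kj}/\tilde y(\sigma_{jk})\}\le\prod_{k\in I\setminus i}\{1+w_{kj}/y(\sigma_{jk})\}=R_j .
\]
Comparison with (\ref{eq:y}) gives $\tilde y(\sigma)\ge y(\sigma)>0$, which completes the induction.
\end{proof}

\section*{Appendix B}

This appendix proves the exact conditions.

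\begin{proof}[Proof of Theorem \ref{thm:two}]
Suppose that an explanation exists, and let $z>0$. Conditioning on $U$ gives
\[
P(z)\ge z^n\,\Ex\prod_j(E_j-a_{0j})=z^n\prod_j(p_j-a_{0j})>0,
\]
and similarly $Q(z)>0$.

For the converse, define
\begin{equation}\label{eq:xs}
\begin{aligned}
x_i&=b_{1i}-r_i-w_{i+},& s_j&=\operatorname{logit}p_j-\operatorname{logit}a_{0j},\\
x_i'&=r_i-b_{0i},& s_j'&=\operatorname{logit}a_{1j}-\operatorname{logit}p_j .
\end{aligned}
\end{equation}
Since $\psi(s_j)=(1-p_j)a_{0j}/(p_j-a_{0j})$ and $\psi(s_j')=p_j(1-a_{1j})/(a_{1j}-p_j)$, every function $f$ satisfies
\begin{align*}
\Ex\{(E_j-a_{0j})f(E_j)\}&=(p_j-a_{0j})\big[\{1+\psi(s_j)\}f(1)-\psi(s_j)f(0)\big],\\
\Ex\{(a_{1j}-E_j)f(E_j)\}&=(a_{1j}-p_j)\big[\{1+\psi(s_j')\}f(0)-\psi(s_j')f(1)\big].
\end{align*}
Up to positive constants, these are the signed averages in $\Lin$, with $Y_j=1-E_j$ in the first line and $Y_j=E_j$ in the second. Also
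\[
\Ex(b_{1i}-D_i\mid E)=x_i+\sum_jw_{ij}(1-E_j),\qquad \Ex(D_i-b_{0i}\mid E)=x_i'+\sum_jw_{ij}E_j .
\]
Hence $P(z)$ is a positive multiple of $Z(x+z\one)$ computed with $s$, and $Q(z)$ is a positive multiple of $Z(x'+z\one)$ computed with $s'$. The condition on $P$ and $Q$ thus says that $(x,s)$ and $(x',s')$ are both feasible.

Now fix $I$ and $J$ in (\ref{eq:all}). Let $\bar x$ agree with $x$ on $I$ and with $x'$ elsewhere. Let $\bar s$ agree with $s$ on $J$ and with $s'$ elsewhere. Put $u_{ij}=w_{ij}$ on $(I\times J)\cup(I^c\times J^c)$ and $u_{ij}=0$ otherwise, and put $v_{ij}=w_{ij}-u_{ij}$. By the formulas above, the left side of (\ref{eq:all}) is a positive multiple of
\[
\Lin\prod_i\Big[\bar x_i+\sum_j\{u_{ij}Y_j+v_{ij}(1-Y_j)\}\Big],
\]
computed with $\bar s$. The matrix $(u_{ij})$ is block diagonal. Each of its quantities $Z$ at $(\bar x+z\one,\bar s)$ is therefore the product of one for $(w_{ij})$ at $(x+z\one,s)$ and one for $(w_{ij})$ at $(x'+z\one,s')$. So $(\bar x,\bar s)$ is feasible for $(u_{ij})$. Lemma \ref{lem:mixed}, with $(u_{ij})$ in the role of $(w_{ij})$, gives (\ref{eq:all}). Proposition \ref{prop:all} completes the proof.
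\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Define the \emph{symmetric pair} by
\begin{equation}\label{eq:sym}
x_i=(B-w_{i+})/2,\qquad s_j=2\alpha .
\end{equation}
Then $\kappa_j=(1-A)/(2A)$. With $\xi_j=1-2Y_j$, the weight of $\xi_j$ in $\Lin$ is $(A+\xi_j)/(2A)$. Therefore $Z(x+z\one)=2^{-n}A^{-m}F(A,B+2z)$. By Lemma \ref{lem:adm}, $B^*(A)$ exists. The symmetric pair is admissible exactly when $B>B^*(A)$, and feasible exactly when $B\ge B^*(A)$.

Suppose that a confounder of strength at most $(A,B)$ explains the data. We may assume that $a_{0j}<p_j<a_{1j}$, since otherwise $\pr(E_j=1\mid U)$ is constant and its limits can be recentred. By Theorem \ref{thm:two}, both pairs in (\ref{eq:xs}) are feasible. By convexity, so is their average. The coordinates of the average are
\[
\frac{b_{1i}-b_{0i}-w_{i+}}{2}\le\frac{B-w_{i+}}{2},\qquad
\frac{\operatorname{logit}a_{1j}-\operatorname{logit}a_{0j}}{2}\le2\alpha .
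\]
By monotonicity the symmetric pair is feasible, so $B\ge B^*(A)$.

Conversely, take exposure limits with logits $\operatorname{logit}p_j\pm2\alpha$, and outcome limits $q_i\pm B/2$. Both pairs in (\ref{eq:xs}) then equal the symmetric pair, and Theorem \ref{thm:two} applies.
\end{proof}

\section*{Appendix C}

This appendix proves the results of \S\,5. We first record the classical recursion for the matching polynomial in the form that we need.

\begin{lemma}\label{lem:match}
The number $\RDN$ exists, is positive, and does not increase when rows or columns are deleted. We have $\lambda>\RDN$ if and only if there is a positive function $g(i,I,J)$, defined for $i\in I$, such that
\begin{equation}\label{eq:g}
g(i,I,J)\le\lambda-\sum_{j\in J}\frac{w_{ij}}{1-\sum_{k\in I\setminus i}w_{kj}/g(k,I\setminus i,J\setminus j)}
\end{equation}
for all $i$, $I$ and $J$, with all denominators positive.
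\end{lemma}

\begin{proof}
For $\lambda>0$, let $N(I,J)$ be the sum (\ref{eq:matching}) restricted to matchings in $I\times J$. Separating the matchings by the partner of $i$, or of $j$, gives
\[
N(I,J)=N(I\setminus i,J)-\lambda^{-1}\sum_{l\in J}w_{il}N(I\setminus i,J\setminus l)
=N(I,J\setminus j)-\lambda^{-1}\sum_{k\in I}w_{kj}N(I\setminus k,J\setminus j).
\]
Let $\lambda_0$ be the largest positive zero of any $N(I,J)$. A single pair with $w_{ij}>0$ shows that it exists. For $\lambda>\lambda_0$ all the $N(I,J)$ are positive, and the identities give $0<N(\lambda)\le N(I,J)$. Letting $\lambda\downarrow\lambda_0$ shows that $\lambda_0=\RDN$. This proves the first sentence.

If $\lambda>\lambda_0$, the identities show that $g_0(i,I,J)=\lambda N(I,J)/N(I\setminus i,J)$ satisfies (\ref{eq:g}) with equality. Conversely, if $g$ satisfies (\ref{eq:g}), then induction on $|I|$, as in Lemma \ref{lem:adm}, gives $g_0\ge g$ and $N(I,J)>0$. The same $g$ serves for every larger $\lambda$, so $\lambda>\lambda_0$.
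\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:match}]
For a single row or column, $\RDN$ is its total. This gives the lower bound in (\ref{eq:sums}). For the upper bound, the constant $g=S_E^{1/2}(S_D^{1/2}+S_E^{1/2})$ satisfies (\ref{eq:g}) with $\lambda=(S_D^{1/2}+S_E^{1/2})^2$.

For the lower bound in (\ref{eq:sandwich}), let $B>B^*(A)$, so that the symmetric pair is admissible. Since $y=Ty$ and $T$ is concave and nondecreasing, induction on $|I|$ shows that $y(i,I,J,h)$ is concave in $h$. Hence $1/y$ is convex in $h$. Put $h^J=\frac12\sum_{j\notin J}w_j$ and $\gamma(i,I,J)=2y(i,I,J,h^J)$. At $h=h^J$, equation (\ref{eq:y}) becomes
\[
\gamma(i,I,J)=B-\sum_{j\in J}w_{ij}\coth\big(\alpha-\tfrac12\log R_j\big),
\]
where each argument of $\coth$ is positive. By (\ref{eq:Z1}) and Jensen's inequality,
\[
\log R_j=\int_0^1\sum_{k\in I\setminus i}\frac{w_{kj}\,dt}{y(k,I\setminus i,J\setminus j,h^J+tw_j)}
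\ \ge\ \sum_{k\in I\setminus i}\frac{2w_{kj}}{\gamma(k,I\setminus i,J\setminus j)},
\]
because $h^J+w_j/2=h^{J\setminus j}$. As $\coth t\ge1/t$ for $t>0$, the function $g=\alpha\gamma$ satisfies (\ref{eq:g}) with $\lambda=\alpha B$. Hence $\alpha B>\RDN$, and we let $B\downarrow B^*(A)$.

For the upper bound, let $\lambda>\RDN$, take $g$ from Lemma \ref{lem:match}, and put $B=\lambda/A+S_D$. The symmetric pair then has $x_i\ge\lambda/(2A)$. Set $\eta(i,I,J,h)=g(i,I,J)/(2A)$. Fix a state $\sigma$ and $j\in J$. Write $g_k=g(k,I\setminus i,J\setminus j)$, and define $\beta_k\ge0$ by $e^{2\beta_k}=1+w_{kj}/\eta(\sigma_{jk})$. Then
\[
\tanh\beta_k=\frac{w_{kj}}{2\eta(\sigma_{jk})+w_{kj}}\le \frac{Aw_{kj}}{g_k},\qquad\text{so}\qquad\sum_k\tanh\beta_k<A .
\]
The function $\tanh$ is subadditive on $[0,\infty)$. It follows that $\sum_k\beta_k<\alpha$ and that $\tanh(\alpha-\sum_k\beta_k)\ge A(1-\sum_kw_{kj}/g_k)$. Therefore
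\[
\psi\Big(2\alpha-2\sum_k\beta_k\Big)\le\frac12\coth\Big(\alpha-\sum_k\beta_k\Big)\le\frac{1}{2A(1-\sum_kw_{kj}/g_k)} .
\]
Together with (\ref{eq:g}), this gives $T\eta\ge\eta$. By Lemma \ref{lem:adm}, $B>B^*(A)$, and we let $\lambda\downarrow\RDN$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:signs}]
An explanation of strength at most $(A,B)$ remains one if we discard variables, condition on the values of some exposures, or interchange the two values of a variable. Keep one outcome and recode the exposures, or condition on all exposures but one and recode the outcomes. Either way we obtain Assumption \ref{as:add} with a single row or column of $(|w_{ij}|)$. Theorems \ref{thm:one} and \ref{thm:match} give $\alpha B\ge S$.

If $B\ge(4/A+1)S$, then by Theorem \ref{thm:match} the symmetric pair for $(|w_{ij}|)$ is feasible. Take the limits used at the end of the proof of Theorem \ref{thm:one}. Given $E$, each outcome factor in (\ref{eq:all}) has mean $B/2\pm\sum_jw_{ij}(E_j-1/2)$. This equals $(B-\sum_j|w_{ij}|)/2$ plus a sum over $j$ of terms $|w_{ij}|Y_j$ or $|w_{ij}|(1-Y_j)$. Lemma \ref{lem:mixed} gives (\ref{eq:all}).
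\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
The function minimized in (\ref{eq:regular}) diverges at both ends of its interval. Let $\beta$ be a minimizer, and put $\theta=\alpha-(c-1)\beta$. Stationarity gives $\sinh^2\theta=(c-1)(d-1)\sinh^2\beta$, so $\theta\ge\beta$. Let $B=B_{c,d}(A)+2\epsilon$ with $\epsilon>0$. The symmetric pair has
\[
x_i\ge(B-dw)/2=w\psi(2\beta)+(d-1)w\psi(2\theta)+\epsilon .
\]
Put $\eta(\sigma)=w\psi(2\beta)$ if $i$ is joined to at most $d-1$ exposures in $J$, and $\eta(\sigma)=\epsilon$ otherwise. If $w_{ij}>0$, at most $c-1$ children $\sigma_{jk}$ have $w_{kj}>0$. Each of them has lost the exposure $j$, so $\log\{1+w/\eta(\sigma_{jk})\}=2\beta$. Every term subtracted in $T\eta(\sigma)$ is therefore at most $w\psi(2\theta)$. Since $\psi(2\theta)\le\psi(2\beta)$, we have $T\eta\ge\eta$ in both cases. Hence $B>B^*(A)$, which proves the first claim.

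For the second claim, let $B>\liminf B^*(A)$ and $x=(B-dw)/2$. Consider the tree whose root is an outcome, in which each outcome above the last generation has $d-1$ exposures as children, and each exposure has $c-1$ outcomes as children. Let it have $l$ generations of outcomes below the root. For every $l$, this tree is an induced subgraph of some network in the sequence whose symmetric pair is admissible. Let $y_l>0$ be the value of $y$ at its root, with $I$ and $J$ the vertices of the tree and $h=0$. Since $Z$ factorizes over connected components, (\ref{eq:y}) and (\ref{eq:R}) give
\[
y_0=x,\qquad y_{l+1}=x-(d-1)w\,\psi\{2\alpha-(c-1)\log(1+w/y_l)\}.
\]
This sequence is nonincreasing. Because $y_{l+1}>0$, the argument of $\psi$ stays bounded away from zero, and hence so does $y_l$. The limit is thus a positive fixed point, which we write as $w\psi(2\beta')$ with $0<\beta'<\alpha/(c-1)$. The fixed point equation reads
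\[
B=w\big[\coth\beta'+(d-1)\coth\{\alpha-(c-1)\beta'\}\big],
\]
and so $B\ge B_{c,d}(A)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Compare the given distribution with the additive one that has risk differences $\epsilon w_{ij}$ and the same marginal means. For the additive one, the claim follows from Theorems \ref{thm:one} and \ref{thm:match}.

In either model, expand $\Ex(D_i\mid E)-\Ex D_i$ in powers of $\epsilon$. There is no constant term, the linear coefficient is $\sum_jw_{ij}(E_j-p_j)$, and the coefficient of $\epsilon^l$ is a polynomial in $E$ of degree at most $l$. A polynomial of degree less than $|J|$ is orthogonal to $\prod_{j\in J}(E_j-p_j)$. Hence
\[
\Ex\Big\{\prod_{j\in J}(E_j-p_j)\prod_{i\in I}(D_i-\Ex D_i)\Big\}=O\big(\epsilon^{\max(|I|,|J|)}\big),
\]
and when $|I|=|J|$ the coefficient of $\epsilon^{|I|}$ is the same in both models. So these moments differ between the models by $o(\epsilon^{(|I|+|J|)/2})$.

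Suppose that one model is explained within limits of width $O(\epsilon^{1/2})$. Fix $\rho>0$, and move every limit outwards by $\rho\epsilon^{1/2}$. For small $\epsilon$, the limits stay in $(0,1)$. Conditioning on $U$ shows that each expectation in (\ref{eq:all}) is now at least $(\rho\epsilon^{1/2})^{m+n}$. Expanding the factors about the means, the same expectation in the other model differs by $o(\epsilon^{(m+n)/2})$. By Proposition \ref{prop:all}, the other model is explained within the wider limits when $\epsilon$ is small. The widening increases $A$ and $B$ by $O(\rho\epsilon^{1/2})$. Apply this first from the additive model to the given one, then in the reverse direction, and let $\rho\downarrow0$.
\end{proof}

\section*{Appendix D}

This appendix proves the results of \S\,6.

\begin{proof}[Proof of Theorem \ref{thm:local}]
A neighbourhood contains all the exposures of its outcomes, so its symmetric pair is a restriction of (\ref{eq:sym}). Admissibility passes to restrictions, which gives the first inequality.

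For the second, let $B>B_L^*(A)$, and let $T$ be the operator for the symmetric pair. Define $y_0(\sigma)=x_i+h_i$ and $y_{l+1}=Ty_l$. We claim that $y_0,\ldots,y_L$ are positive, and argue by induction on $l$. The value $y_l(i,I,J,h)$ depends on $I$ only through $I\cap I_l(i)$, so we may assume that $I\subseteq I_L(i)$. The symmetric pair is admissible for this neighbourhood. On the states whose outcomes lie in $I_L(i)$, the exact ratio $y$ is therefore positive and satisfies $y=Ty\le y_0$. Monotonicity of $T$ gives $y_l\ge y>0$ on those states, which proves the claim.

No descendant of $\sigma$ contains the outcome $i$, so $y_0(\sigma)-y_L(\sigma)$ does not depend on $h_i$. Taking $h_i=0$ shows that it is less than $x_i$. Now let $\eta=L^{-1}\sum_{l=0}^{L-1}y_l$. By concavity,
\[
T\eta(\sigma)\ \ge\ \frac1L\sum_{l=1}^{L}y_l(\sigma)\ =\ \eta(\sigma)-\frac{y_0(\sigma)-y_L(\sigma)}{L}\ \ge\ \eta(\sigma)-\frac{x_i}{L}.
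\]
So $\eta$ satisfies condition (iii) of Lemma \ref{lem:adm} when $x$ is replaced by $(1+1/L)x$. Since $(1+1/L)x_i\le\{(1+1/L)B-w_{i+}\}/2$, the symmetric pair for $(1+1/L)B$ is admissible. Hence $B^*(A)<(1+1/L)B$, and we let $B\downarrow B_L^*(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
For the second claim, the limits constructed in the proof of Theorem \ref{thm:one} do not depend on $i$ or $j$. The true distribution thus belongs to $\mathcal H(A,B)$.

For the first claim, choose $L$ with $(1+1/L)B<\liminf B^*(A)$. By Theorem \ref{thm:local}, every sufficiently late network has an $L$-neighbourhood whose threshold exceeds $B$. In the earlier networks, use the test that never rejects. By homogeneity and the bound on the degrees, we can select $K\to\infty$ copies of that neighbourhood with no variables in common. Call them blocks, and let $t$ be the number of variables in each.

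Let $\mathcal C$ be the set of distributions of one block that satisfy $\mathcal H(A,B)$, where we now also allow degenerate limits, including $a_0=a_1\in\{0,1\}$. For fixed limits, these distributions form the convex hull of $2^t$ product distributions that vary continuously with the limits. The limits range over a compact set, so $\mathcal C$ is compact. Reject when the empirical distribution of the $K$ blocks is further from $\mathcal C$, in the maximum norm, than
\[
\Delta_K=\big\{\log(2^{t+1}/\delta)/(2K)\big\}^{1/2}.
\]

Under $\mathcal H(A,B)$, the blocks are independent given $U$. Their conditional distributions all lie in the same convex hull, so their average lies in $\mathcal C$. By Hoeffding's inequality, each of the $2^t$ empirical frequencies differs from its conditional mean by more than $\Delta_K$ with probability at most $2\exp(-2K\Delta_K^2)=2^{-t}\delta$. The test therefore has level $\delta$.

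Under Assumption \ref{as:add}, the blocks are independent and identically distributed, because each contains all the exposures of its outcomes. By Theorem \ref{thm:one}, their distribution is not in $\mathcal C$, and so lies at a positive distance from it. There are only finitely many types of $L$-neighbourhood, so this distance is bounded away from zero along the sequence, and $t$ is bounded. Since $\Delta_K\to0$, the law of large numbers shows that the power tends to one.
\end{proof}

\end{document}
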